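# Undetectable Errors in Algorithms for Intractable Normalizing Function Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference for models with intractable normalizing functions usually relies on inexact algorithms, and diagnostics have been proposed for checking their output. We determine when an efficient and reliable diagnostic can exist. Consider the one-parameter Ising model with known couplings $\pm1$ on graphs of bounded degree, with the parameter drawn from the prior and the data drawn from the model. If the prior lies below the tree uniqueness threshold, sample quality can be measured in polynomial time. If it lies above, and NP does not have polynomial-size circuits, we construct random graphs and wrong posteriors against which every polynomial-time diagnostic has asymptotic power equal to its size. The wrong posterior is at constant distance from the true one for all but an arbitrarily small fraction of data sets, and so is the output of every polynomial-time sampler. When the degree is polylogarithmic, the wrong posterior can be asymptotically independent of the true parameter although the true posterior is consistent. The complexity assumption is necessary.

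*Keywords:* Computational complexity, Doubly intractable distributions, Ising model, Markov chain Monte Carlo, Sample quality measure

## 1 Introduction

Lattice models, network models and interacting point processes have likelihoods of the form $h(x\mid\theta)/c(\theta)$, where $h$ is easy to evaluate and $c$ is not. The resulting posteriors are called doubly intractable. Exact samplers for them need perfect simulation from the model (Møller et al., 2006; Murray et al., 2006) or expensive adaptation (Atchadé et al., 2013; Liang et al., 2016). Practitioners therefore often use inexact methods, such as double Metropolis–Hastings (DMH; Liang, 2010) or emulation of $c$ (Park and Haran, 2020). Haran et al. (2026) give a recent review.

An inexact method is much more useful if its output can be checked. Kang, Hughes and Haran (2021) proposed two diagnostics for this purpose: an approximate curvature diagnostic (ACD) based on the second Bartlett identity, and an approximation (AIKS) to the kernel Stein discrepancy of Gorham and Mackey (2017). They noted that ACD can be misled and suggested extending it to higher-order identities. The theory for both diagnostics also requires accurate simulation from the model, and the cost of such simulation is often the reason for using an inexact method. This raises a basic question. Can any efficient procedure, given the model, the data and the output of an algorithm, tell whether that output came from the posterior?

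There are reasons to expect so. The parameter may be a single number and its posterior log-concave. The observed data are themselves an exact draw from the model, from which auxiliary chains can be started. Pseudo-likelihood estimates the parameter at the usual rate even when simulation is hard (Chatterjee, 2007). Finally, a diagnostic need only work for typical parameters and typical data.

We show that the answer is nevertheless no, and we locate the threshold at which it changes for the Ising model. The idea is to build models whose normalizing function behaves, for every efficient observer, like an unknown nuisance parameter. Redrawing that nuisance parameter changes the posterior in a way that cannot be detected.

Section 2 reviews earlier hardness results. Section 3 states the main theorems, and Section 4 describes the construction. Section 5 gives consequences for existing methods, and Section 6 discusses the scope of the results. Proofs are in the appendices.

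## 2 Hardness Results for Models with Intractable Normalizing Functions

Approximating $c(\theta)$ is NP-hard for antiferromagnetic spin systems beyond the uniqueness threshold (Sly, 2010; Sly and Sun, 2014; Galanis et al., 2016). Recovering parameters from sufficient statistics is also hard (Bresler et al., 2014; Montanari, 2015). In these problems the algorithm does not receive a draw from the model. The distinction matters, since estimation becomes easy once a single draw is available (Chatterjee, 2007; Dagan et al., 2021).

Other work concerns the high-dimensional distribution of $x$. Bhatnagar et al. (2011) proved that diagnosing convergence of a Markov chain on an exponentially large state space is hard. Bezáková et al. (2020) proved that testing whether samples come from a given Ising model is hard. Risteski and Vuong (2026) showed, under cryptographic assumptions, that producing a fresh draw from an Ising model can be hard even when earlier draws are supplied.

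These results do not address the posterior of a scalar parameter. To our knowledge, no earlier result shows that such a posterior is hard to sample, or hard to check, when the parameter comes from a fixed prior and the data come from the model. Our results need no cryptographic or average-case assumption. They use a worst-case assumption that Zhang et al. (2014) applied to sparse regression.

## 3 Limits of Diagnostics for Intractable Normalizing Function Problems

### 3.1 Efficient Diagnostics and Undetectable Errors

A signed graph $G$ has $n$ vertices and a known sign $J_{ij}=\pm1$ on each edge. For $x\in\{-1,1\}^n$, let
$$
f_G(x\mid\theta)=\frac{\exp\{\theta S_G(x)\}}{c_G(\theta)},\qquad S_G(x)=\sum_{ij\in E(G)}J_{ij}x_ix_j .
$$
The prior density $p$ is supported on $[a,b]$, where $0\le a<b<\infty$, and is bounded above and away from zero there. The posterior is $\pi_G(\cdot\mid x)$. We measure error by
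$$
d(Q,Q')=\sup\{|Q(I)-Q'(I)|: I\text{ an interval}\}.
$$
This is the largest error in the probability of a credible interval, and it is at most the total variation distance.

An algorithm is *efficient* if it is computed by randomized Boolean circuits of size polynomial in $n$. This includes all randomized polynomial-time algorithms. A *sampler* receives $(G,x)$ and returns a number. A *diagnostic* receives $(G,x)$ and independent draws from a distribution $Q$, and accepts or rejects. It may read any polynomial number of draws to any polynomial number of digits.

**Definition 1 (Undetectable sequence).** Consider random triples $(G,X,Q)$ along a sequence $n\to\infty$. Here $\theta\sim p$ is independent of $G$, $X\sim f_G(\cdot\mid\theta)$, and $Q$ is a distribution on $[a,b]$. The sequence is *undetectable* if every efficient diagnostic satisfies
$$
\mathrm P\{\text{accept draws from }Q\}-\mathrm P\{\text{accept draws from }\pi_G(\cdot\mid X)\}\to0 .
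$$

**Assumption 1.** $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. That is, Boolean satisfiability cannot be decided by circuits of polynomial size.

### 3.2 A Sharp Threshold for Graphs of Bounded Degree

Fix $\Delta\ge3$ and define $\theta_c$ by $(\Delta-1)\tanh\theta_c=1$. The positive side of the threshold follows from known counting algorithms.

**Proposition 1.** *Suppose that $b<\theta_c$ and the maximum degree is at most $\Delta$, or suppose that Assumption 1 fails. Then some efficient sampler has output law within $O(1/n)$ of $\pi_G(\cdot\mid x)$. Some efficient diagnostic accepts $\pi_G(\cdot\mid x)$, and rejects every $Q$ at distance at least $1/n$ from it, with probability tending to one. Both statements are uniform in $G$ and $x$.*

Appendix A contains the proof. Our main result is the converse.

**Theorem 1.** *Suppose that Assumption 1 holds and $b>\theta_c$. For every $\varepsilon>0$ there are $\delta>0$ and an undetectable sequence $(G,X,Q)$, with maximum degree at most $\Delta$, such that*
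$$
\liminf\ \mathrm P\big[d\{Q,\pi_G(\cdot\mid X)\}\ge\delta\big]\ \ge\ \mathrm P(\theta>\theta_c)-\varepsilon .
$$
*The same inequality holds when $Q$ is replaced by the output law of any efficient sampler run on $(G,X)$.*

Appendix E contains the proof. When $a>\theta_c$, the distribution $Q$ is wrong for nearly all data sets. Yet every efficient diagnostic rejects it, asymptotically, exactly as often as it rejects perfect posterior draws.

### 3.3 Complete Failure for Graphs of Polylogarithmic Degree

If the degree may grow slowly, the undetectable error can be as large as possible.

**Theorem 2.** *Suppose that Assumption 1 holds and $a>0$. There are $\alpha>0$ and an undetectable sequence $(G,X,Q)$, with maximum degree $O(\log^2n)$, having the following properties.*

1. *The posterior probability of $[\theta-n^{-\alpha},\theta+n^{-\alpha}]$ tends to one in probability.*
2. *The joint law of $(\theta,Q)$ is within $o(1)$ of a product law in total variation, and $d\{Q,\pi_G(\cdot\mid X)\}\to1$ in probability.*
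3. *The distance from the posterior to the output law of any efficient sampler tends to one in probability. Every efficient estimator has mean squared error at least $\operatorname{var}_p(\theta)-o(1)$.*

Appendix F contains the proof.

## 4 Hiding a Normalizing Function

We index the construction by an integer $\lambda$, with $\lambda\le n\le\lambda^{O(1)}$. A circuit is *small* if its size is bounded by a fixed polynomial in $\lambda$. A quantity is *negligible* if it is $O(\lambda^{-k})$ for every $k$. We write $A\approx B$ if $A/B-1$ is negligible, uniformly in all other variables. The letters $c$ and $C$, without arguments, denote positive constants.

### 4.1 Blocks

Boolean formulas are encoded as strings of length $\lambda$, with padding allowed.

**Lemma 1.** *Under Assumption 1 there are a sequence $\lambda\to\infty$, distributions $\mathcal D_0$ on unsatisfiable formulas, and distributions $\mathcal D_1$ on formulas with exactly one solution, such that the acceptance probabilities of any small circuit under $\mathcal D_0$ and $\mathcal D_1$ differ negligibly, uniformly over circuits of a given polynomial size.*

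From now on $\lambda$ runs along this sequence. Let $\varphi=(\varphi_1,\dots,\varphi_K)$ be a list of formulas with at most one solution each, and let $w$ be the number that are satisfiable. A *state* $u$ is either the symbol "off" or a pair $(l,z)$ such that $z$ solves $\varphi_l$. The $w$ states of the second kind are called "on".

**Definition 2 (Block).** A *block with odds* $\omega(\theta)$ is a graph of polynomial size, with edge signs computed from $\varphi$ by a small circuit, together with disjoint sets $\Omega_\varphi(u)$ of spin configurations indexed by the states. The following must hold for all $\varphi$ and all $\theta\in[a,b]$.

- **(B1)** For some $A(\theta)$ not depending on $\varphi$, the sum of $e^{\theta S(x)}$ over $\Omega_\varphi(u)$ is $\approx A(\theta)$ if $u$ is off and $\approx A(\theta)\omega(\theta)$ if $u$ is on. The sum over all remaining configurations is a negligible multiple of $A(\theta)$.
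- **(B2)** Some random small circuit, whose law depends on $\theta$ but not on $(\varphi,u)$, maps $(\varphi,u)$ to a draw from the model conditioned on $\Omega_\varphi(u)$, up to negligible total variation error.

The normalizing function of a block is thus $\approx A(\theta)\{1+w\omega(\theta)\}$. It depends on all the formulas, but an observation reveals the solution of at most one.

### 4.2 A Wrong Posterior That Passes Every Diagnostic

Let $G$ be the disjoint union of a fixed graph $G_0$ of polynomial size and polynomially many blocks, indexed by $i$. Draw $w=(w_i)$ from a distribution $\mu$, independently of $\theta$. In block $i$, fill $w_i$ uniformly chosen positions with independent formulas from $\mathcal D_1$, and fill the others from $\mathcal D_0$. Then draw $X\sim f_G(\cdot\mid\theta)$. Call this joint law $\mathrm P$.

Write $S=S_G(X)$. Let $F_i=1$ if the spins of block $i$ lie in $\Omega_\varphi(u)$ for an on state $u$, and let $F_i=0$ otherwise. By (B1),
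$$
\pi_G(\theta\mid X)\approx\pi_w(\theta\mid S)\propto\frac{p(\theta)e^{\theta S}}{c_w(\theta)},\qquad
c_w=c_{G_0}\prod_iA_i\,(1+w_i\omega_i).\tag{1}
$$
Consider the distribution of $(\theta,w)$ proportional to
$$
p(\theta)\,\mu(w)\,\frac{e^{\theta S}}{c_w(\theta)}\prod_iw_i^{F_i},\qquad\text{with }0^0=1.\tag{2}
$$
Draw $w'$ from its $w$-marginal and put $Q=\pi_{w'}(\cdot\mid S)$. This is a posterior computed with the wrong normalizing function.

**Proposition 2.** *Under Assumption 1 there is a second law $\mathrm P^\circ$ for $(\theta,w,G,X)$, under which (2) is the conditional law of $(\theta,w)$ given $(G,X)$, and the following hold.*

1. *The acceptance probabilities under $\mathrm P$ and $\mathrm P^\circ$ of a small circuit with input $(G,X)$ differ negligibly. The circuit may be an arbitrary function of $(\theta,w,F)$ and independent randomness.*
2. *The two laws of $(\theta,w,S,F)$ are at negligible total variation distance.*
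3. *Under $\mathrm P$, the sequence $(G,X,Q)$ is undetectable.*

Lemma 1 and Proposition 2 are proved in Appendix B.

### 4.3 Blocks That Move the Posterior

An error in the normalizing function matters only if it varies across the posterior, whose width is typically of order $n^{-1/2}$ for bounded degree. The error must do so wherever the prior happens to put $\theta$. We therefore divide $[a,b]$ into $L$ windows and give each window blocks of size $O(L)$ whose odds change by a constant inside it. Then $n\asymp L^2$, and the windows have the width of the posterior. The slope of the odds must be proportional to the size of the block, which we achieve by placing a first-order phase transition in each window.

**Proposition 3.**

1. *Let $a>\theta_c$ and $K=1$. There are an integer $\kappa$ and a constant $C$ with the following property. For $L=\lambda^\kappa$ and every interval $W\subset[a,b]$ of length $(b-a)/L$, there is a block with maximum degree at most $\Delta$ and at most $CL$ vertices, such that $e^{-2b}\le\omega\le e^{2b}$ on $[a,b]$ and $\omega'\ge L/C$ on $W$.*
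2. *Let $a>0$ and $K=\lambda^3$. There is a block with maximum degree $O(\log^2\lambda)$ and $\omega(\theta)=e^{2\theta}$. On $\Omega_\varphi(u)$, its statistic $S$ depends only on whether $u$ is on or off.*

The proof occupies Appendices C and D.

## 5 Applications

### 5.1 Existing Diagnostics and Algorithms

ACD and AIKS are efficient diagnostics whenever their auxiliary variables and thresholds are computed in polynomial time. Theorems 1 and 2 then apply, whichever auxiliary sampler is used and whether or not it starts from the data. They also apply to polynomial-time diagnostics built from higher-order Bartlett identities, and to comparisons with a longer polynomial-time run.

The statements about samplers cover DMH with polynomially many inner updates, function emulation, and asymptotically exact algorithms stopped after polynomial time. For the uniform prior on $[0,1]$ used by Kang et al. (2021) and degree $\Delta=4$, we have $\theta_c=\frac12\log2$. On the graphs of Theorem 1, each of these samplers is then inaccurate for at least 65% of data sets, asymptotically.

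### 5.2 Models with Several Parameters

With several parameters the error can be nearly maximal at bounded degree, arbitrarily close to the threshold. Let $a>\theta_c$, and take $k$ independent copies of the sequence in Theorem 1 with $\varepsilon=1/4$, each with its own parameter.

The product of the wrong posteriors is undetectable: replace one factor at a time and build the other copies into the circuit. At least $k/2$ factors have error at least $\delta$, except with probability $e^{-k/8}+o(1)$. Each such factor has Hellinger affinity at most $(1-\delta^2)^{1/2}$ with the true one. The total variation error is then at least $1-(1-\delta^2)^{k/4}$.

## 6 Discussion

For bounded-degree Ising models, checking a posterior sample becomes intractable at the same threshold as approximating the normalizing function. Correct specification, a scalar parameter and averaging over the prior do not remove the obstacle. A guarantee for a diagnostic must therefore use special structure in the model, or assume access to accurate simulations as Kang et al. (2021) do.

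The graphs here are designed to be hard and have couplings of both signs. The theorems do not say that existing diagnostics fail on familiar examples. For instance, the algorithm of Jerrum and Sinclair (1993) extends Proposition 1 to all temperatures for ferromagnetic models. We have not optimized $\delta$, and we have not treated $b=\theta_c$. It would be useful to know whether undetectable errors also occur in exponential random graph models with a fixed set of statistics.

## Appendix A. Proof of Proposition 1

We have $|\partial_\theta\log f_G|=|S_G-\mathrm E_\theta S_G|\le n^2$, so the posterior density is $O(n^2)$. Split $[a,b]$ into $n^4$ equal cells. Each has posterior mass $O(n^{-2})$, and the likelihood varies on it by a factor $1+O(n^{-2})$. The prior masses of the cells can be built into the circuit.

Suppose $c_G$ is known at one point of each cell to within a factor $1+n^{-2}$. This gives a discrete distribution $\hat\pi$ with $d(\hat\pi,\pi_G)=O(n^{-2})$, from which the sampler draws. The diagnostic accepts if the empirical distribution of $n^3$ draws is within $1/(2n)$ of $\hat\pi$. The Dvoretzky–Kiefer–Wolfowitz inequality gives the error probabilities.

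It remains to approximate $c_G$. Zhang et al. (2011, Theorem 3 of the arXiv version) give a fully polynomial approximation scheme for degree at most $\Delta$ and couplings of either sign bounded by $b$ in absolute value, provided $(\Delta-1)\tanh b<1$. If instead $\mathrm{NP}\subseteq\mathrm{P/poly}$, approximate counting with an NP oracle (Stockmeyer, 1985) yields polynomial-size circuits that approximate each count $|\{x:S_G(x)=s\}|$ to within a factor $1+n^{-2}$. These counts determine $c_G$. ∎

## Appendix B. Proofs of Lemma 1 and Proposition 2

### B.1 Proof of Lemma 1

This is a minimax argument in the style of Yao (1977) and Impagliazzo (1995). Fix $k$ and consider a zero-sum game. One player chooses an unsatisfiable formula $\varphi_0$ and a uniquely satisfiable formula $\varphi_1$. The other chooses a circuit $D$ with at most $\lambda^k$ gates, negations being free, and receives $D(\varphi_1)-D(\varphi_0)$.

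Suppose the value exceeds $\lambda^{-k}$. Then some random circuit accepts every $\varphi_1$ with probability at least $\lambda^{-k}$ higher than every $\varphi_0$. By Hoeffding's inequality and a union bound over the $2^\lambda$ strings, thresholding the average of some $O(\lambda^{2k+1})$ realizations separates the two classes exactly. If this held for all large $\lambda$, the randomized reduction of satisfiability to unique satisfiability (Valiant and Vazirani, 1986) would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Hence the value is at most $\lambda^{-k}$ for infinitely many $\lambda$. Choose one such $\lambda_k$ for each $k$, in increasing order. Let $\mathcal D_0$ and $\mathcal D_1$ be the marginals of the first player's optimal strategy. ∎

### B.2 Proof of Proposition 2

By (B1), the following procedure generates $\mathrm P$ up to negligible error.

1. Draw $\theta$ and $w$. Draw independent $F_i$ that equal one with probability $w_i\omega_i(\theta)/\{1+w_i\omega_i(\theta)\}$.
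2. If $F_i=0$, let $u_i$ be off. Otherwise choose a position in block $i$ uniformly, fill it from $\mathcal D_1$, and let $u_i$ consist of that position and the formula's solution.
3. Fill $w_i-F_i$ of the remaining positions, chosen uniformly, from $\mathcal D_1$. Fill the others from $\mathcal D_0$.
4. Draw the spins of block $i$ from the model conditioned on $\Omega_\varphi(u_i)$, and draw those of $G_0$ from $f_{G_0}(\cdot\mid\theta)$.

Let $\mathrm P'$ be the law obtained when step 3 uses only $\mathcal D_0$. Under $\mathrm P'$, steps 2 and 3 depend on $(\theta,w)$ only through $F$, which is a function of $(G,X)$. By (B1), the normalizing constant in step 4 is $\approx A_i\omega_i^{F_i}$, and it cancels the factor $\omega_i^{F_i}$ from step 1. The density of $\mathrm P'$ is therefore $\approx$ the product of (2) and a function of $(G,X)$. Define $\mathrm P^\circ$ by normalizing this product. It has the required conditional law and is negligibly close to $\mathrm P'$.

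*Part 1.* We use a hybrid argument (Goldwasser and Micali, 1984). Implement step 4 with the circuits of (B2). Pass from $\mathrm P$ to $\mathrm P'$ by changing one position in step 3 at a time.

To compare two consecutive laws, fix all randomness except the formula at that position. This fixes $\theta$, $w$, $F$, the states, the other formulas, the spins of $G_0$, the circuits of (B2) and the testing circuit. What remains is a small circuit whose only input is one formula, and which does not need that formula's solution. By Lemma 1 its acceptance probability changes negligibly. There are polynomially many positions.

*Part 2.* For fixed $(\theta,w,F)$, any event in $(\theta,w,S,F)$ can be decided by computing $S$ and consulting a table with $O(n^2)$ entries. Apply part 1.

*Part 3.* By (1), we may replace draws from $\pi_G(\cdot\mid X)$ by draws from $\pi_w(\cdot\mid S)$. Given $w$, prepare a list of draws from $\pi_w(\cdot\mid s)$ for each possible value $s$. A small circuit can compute $S$, look up the list and run the diagnostic. By part 1, the acceptance probability is negligibly different under $\mathrm P$ and $\mathrm P^\circ$.

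The same holds for $Q$: given $F$, prepare a value $w'$ and a list of draws for each $s$. Under $\mathrm P^\circ$, the triples $(G,X,w)$ and $(G,X,w')$ have the same law, so the two acceptance probabilities are equal. ∎

## Appendix C. Hubs and Links

In this appendix $a>\theta_c$, all Ising graphs have maximum degree at most $\Delta$, and estimates are uniform in $\theta\in[a,b]$. We write $e^{\pm\epsilon}$ for a factor in $[e^{-\epsilon},e^\epsilon]$. Let
$$
\nu_q(y)=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^T\frac{1+q\sigma y_i}{2},\qquad y\in\{-1,1\}^T .
$$
A *$(T,\epsilon)$-hub* is a graph with positive edges and $T$ distinguished vertices of degree at most $\Delta-1$, called *ports*. For every $\theta\in[a,b]$, the joint law of its ports must be $e^{\pm\epsilon}\nu_q$ for some $q=q(\theta)$. We call $\sigma$ the *phase*. A *link* is a signed graph with two terminals of degree one. Its *correlation* $r(\theta)$ is the mean product of the terminal spins, and $|r(\theta)|\le\tanh\theta$.

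### C.1 Results used

**Griffiths' inequalities** (Kelly and Sherman, 1968). With nonnegative couplings and no field, each moment $\mathrm E\prod_{i\in U}x_i$ is nonnegative and is nondecreasing in every coupling.

**Birkhoff's contraction** (Birkhoff, 1957). Suppose a positive matrix $M$ has all cross-ratios at most $e^{4\epsilon}$. For positive vectors $g$ and $h$, the oscillation of $\log(Mg/Mh)$ is at most $\tanh\epsilon$ times that of $\log(g/h)$.

**Expanders** (Hoory et al., 2006). For some $d_0$ and every $L$, there is a multigraph on $L$ vertices with degree at most $d_0$ whose edge boundaries satisfy $|\partial U|\ge|U|$ whenever $|U|\le L/2$.

**A hub at one temperature.** Fix $a_0\in(\theta_c,a)$ with $e^{-2a_0}$ rational. Cai et al. (2016, Lemma 9 with Definitions 6 and 7 in the arXiv version), building on Sly (2010), prove the following for the antiferromagnetic Ising model with coupling $-a_0$. There are $0<q^-<q^+<1$ such that, for all $T$ and $\epsilon$, some bipartite graph has $T$ vertices on one side, each of degree at most $\Delta-1$, whose law is $e^{\pm\epsilon}$ times the equal mixture of independent Bernoulli$(q^+)$ and independent Bernoulli$(q^-)$ variables.

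Spin-flip symmetry forces $q^++q^-=1$. Reversing the spins on the other side makes all edges positive. The resulting graph has the hub property at $\theta=a_0$, with $q_0=q^+-q^-$.

### C.2 Networks of hubs

Take $V$ copies of a $(T,\epsilon)$-hub and join them by links, identifying terminals with distinct ports. Summing over the interior of a link $e$ gives a weight proportional to $1+r_eyy'$ for its terminal spins. The *ideal law* is obtained by replacing each hub's port law with $\nu_q$ and retaining the phases $\sigma_v$ as random variables. It can be generated in three stages.

- The phases have weight
$$
\prod_{e=vv'}(1+q^2r_e\sigma_v\sigma_{v'}).\tag{3}
$$
- Given the phases, the terminal pairs of the links and the unused ports are independent. An unused port of hub $v$ has mean $q\sigma_v$.
- Given the ports, the interiors of the hubs and links are independent and have their Ising conditional laws.

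The true law of the spins is $e^{\pm2V\epsilon}$ times the ideal one. The normalizing function is $e^{\pm V\epsilon}$ times the sum of (3) over $\sigma$, times a factor that does not depend on the signs of single-edge links. A single edge contributes a coupling $\pm J$ to (3), where $J=\operatorname{artanh}(q^2\tanh\theta)$.

### C.3 Accurate hubs for a range of temperatures

**Lemma 2.** *There is $q_*>0$ such that, for every large $T$, there is a $(T,\exp(-T^{1/5}))$-hub with at most $CT^6$ vertices, $q_*\le q(\theta)\le1-q_*$ and $q(\theta)^2=\mathrm E_\theta y_1y_2$.*

*Proof. Step 1: hubs with no bound on their size.* Let $\psi(h)=(\Delta-1)\operatorname{artanh}(\tanh\theta\tanh h)$. This function is increasing, bounded and strictly concave on $(0,\infty)$, and $\psi'(0)>1$. Its iterates from any $h\in(0,\infty]$ converge to its unique positive fixed point $h_*(\theta)$. The iterates are monotone in $\theta$ and $h_*$ is continuous, so the convergence is uniform on $[a,b]$.

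Take $T$ trees of depth $D$ with branching number $\Delta-1$. Identify their leaves with the ports of a graph that has the hub property at $a_0$ with error $\epsilon'$. The roots are the new ports. Let $U$ be a set of roots of even size, and put $h_0=\operatorname{artanh}q_0$. Griffiths' inequalities give
$$
\{\tanh\psi^D(h_0)\}^{|U|}-C\epsilon'\ \le\ \mathrm E_\theta\prod_{i\in U}y_i\ \le\ \{\tanh\psi^D(\infty)\}^{|U|}.
$$
For the lower bound, reduce the couplings outside the trees to $a_0$. In the ideal law the trees are then independent given the phase, with leaf fields $\sigma h_0$. For the upper bound, force all leaves to agree.

Odd moments vanish. As $D\to\infty$ and $\epsilon'\to0$, the law of the roots therefore converges uniformly to $\nu_q$ with $q=\tanh h_*(\theta)$. This gives $(T,\epsilon)$-hubs for all $T$ and $\epsilon$, with $q$ in a fixed compact subset of $(0,1)$.

*Step 2: amplification.* Suppose we have a $(T,\epsilon)$-hub with $\epsilon=\exp(-T^{1/4})$, where $T$ is large and $q$ lies in a fixed compact subset of $(0,1)$. Take an expander on $T^2$ vertices. To each vertex attach an *arm*, a path of $\ell=\lceil3T^{1/4}\rceil$ further vertices. The resulting graph has $V\le T^3$ vertices.

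For a vertex set $U$, at most $|\partial U|$ arms contain a boundary edge. Also, either $U$ or its complement contains at most $|\partial U|$ expander vertices. Hence
$$
|U|\le2(\ell+1)|\partial U|\qquad\text{whenever }|U|\le V/2.
$$

Replace each vertex by a hub and each edge by $k=\lfloor T/(d_0+2)\rfloor$ positive edges. The new ports $z_1,\dots,z_{T^2}$ are one unused port at the end of each arm. Write each hub's exact port law as $e^{\xi(y)}\nu_q(y)$, where $|\xi|\le\epsilon$ and $\xi(-y)=\xi(y)$. Expanding every $\nu_q$ expresses the total weight of $z$ as $\sum_\sigma Z_\sigma(z)$. Each term is $e^{\pm V\epsilon}$ times its ideal value, and $V\epsilon\le1$.

Suppose the minority phases of $\sigma$ form the set $U$. Its ideal term, divided by the term in which all hubs take the majority phase, is at most
$$
\exp\{-2kJ|\partial U|+2|U|\operatorname{artanh}q\}\le\exp(-cT^{3/4}|U|).
$$
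Summing over nonempty $U$ gives, uniformly in $z$,
$$
\sum_\sigma Z_\sigma(z)=\{Z_+(z)+Z_+(-z)\}\{1+O(e^{-cT^{3/4}})\},\tag{4}
$$
where $Z_+$ is the term with all phases positive.

In $Z_+$, arm $i$ contributes a factor $M(y,z_i)$, where $y$ lists the $k$ ports to which the arm is attached. The matrix $M$ is a product of $\ell$ transfer matrices, one for each hub of the arm together with its incoming edges. Each has the form $g(y)\prod_j(1+qy_j')e^{\pm\epsilon}$, where $y'$ lists the outgoing ports. Its cross-ratios are thus at most $e^{4\epsilon}$.

By Birkhoff's contraction, $\log\{M(y,1)/M(y,-1)\}$ has oscillation at most $4\epsilon^\ell$ in $y$. It lies within $2\epsilon$ of $2\operatorname{artanh}q$, because the ratio is a weighted average of the corresponding ratios for the last matrix. Hence, for some $q'$ with $|q'-q|\le\epsilon$,
$$
M(y,z_i)=\tilde g(y)(1+q'z_i)e^{\pm4\epsilon^\ell},\qquad
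Z_+(z)\propto e^{\pm4T^2\epsilon^\ell}\prod_i(1+q'z_i).
$$
Since $\epsilon^\ell\le e^{-3\sqrt T}$, equation (4) shows that the new graph is a $(T^2,e^{-\sqrt T})$-hub.

*Step 3: iteration.* Start from step 1 with a large constant $T_0$ and repeat step 2. The total change in $q$ is as small as we wish if $T_0$ is large, so $q$ stays in a fixed compact subset of $(0,1)$. Passing from $T$ to $T^2$ multiplies the size by at most $T^3$. The size is therefore at most $CT^3$ along the sequence.

For general $T$, take the first member of the sequence with at least $T$ ports, which has at most $T^2$, and ignore the excess ports. Finally, replace $q$ by $(\mathrm E_\theta y_1y_2)^{1/2}$. This changes $q$ by $O(\exp(-T^{1/4}))$, so the error becomes $O(T\exp(-T^{1/4}))\le\exp(-T^{1/5})$. ∎

### C.4 Links whose slope is proportional to their size

**Lemma 3.** *There is $C$ such that, for every large $L$ and every interval $W\subset[a,b]$ of length $(b-a)/L$, some link with at most $CL$ vertices has $r'\ge L/C$ on $W$.*

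*Proof.* Let $\tau$ be the left endpoint of $W$ and let $t=\tanh\tau$. Expectations are taken at $\theta=\tau$, and constants do not depend on $\tau$.

*Step 1: a weak but sensitive link.* We show that, for any $\epsilon,B>0$, there is a link of bounded size with $|r(\tau)|\le\epsilon$ and $r'(\tau)\ge B$.

Join two hubs of error $\epsilon'$ by $N=\lfloor\epsilon't^{-s}\rfloor$ positive paths of length $s$, with end spins $y_i,y_i'$. Attach a pendant edge to one further port of each hub, and call these ports $y_0,y_0'$. The pendant vertices are the terminals, so $r=\tanh^2\theta\cdot\mathrm E_\theta y_0y_0'$.

The paths contribute the weight $\prod_i(1+t^sy_iy_i')=e^{\pm2\epsilon'}$. The port law is therefore $e^{\pm C\epsilon'}$ times that of two independent ideal hubs. It follows that $r(\tau)=O(\epsilon')$ and $\operatorname{cov}(y_0y_0',y_iy_i')=q^4+O(\epsilon')$.

Each path acts as an edge with coupling $\operatorname{artanh}(\tanh^s\theta)$, whose derivative at $\tau$ is at least $cst^s$. By Griffiths' inequalities, all other edges contribute nonnegatively to $r'$. For small $\epsilon'$ and large $s$ we obtain $r'(\tau)\ge cNst^s\ge c\epsilon's/2$. Choose $\epsilon'$ small and then $s$ large.

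*Step 2: two coexisting phases.* We choose constants $\gamma$, $k$, $\epsilon$ and $B$, in that order. Take two copies of an expander on $L_1$ vertices, where $L_1$ is large. Replace each vertex by a hub of error $\epsilon$ and each edge by $k$ positive edges.

Join the $i$th hubs of the two copies by one edge with sign $s_i$ and by one link from step 1. Let $y_i,y_i'$ be the terminal spins of that link, and let $z_i,z_i'$ be unused ports of the same two hubs. Put
$$
R_1=\frac1{L_1}\sum_iy_iy_i',\qquad R_2=\frac1{L_1}\sum_iz_iz_i'.
$$

First consider the ideal law with the sensitive links deleted, and let $\sigma,\sigma'$ be the phases in the two copies. Suppose either copy has more than $\gamma L_1$ minority phases. Then the weight (3) is at most $\exp\{(-2kJ\gamma+2J)L_1\}$ times that of the all-positive configuration. There are $4^{L_1}$ configurations, so for large $k$ this event has probability at most $e^{-L_1}$.

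Outside this event, $L_1^{-1}\sum_i\sigma_i\sigma_i'$ is within $4\gamma$ of the product $\Phi$ of the two majority phases. By Hoeffding's inequality, $R_1$ and $R_2$ are then within $5\gamma$ of $q^2\Phi$, except with exponentially small probability. If all the $s_i$ equal $s$ and $\Phi=-s$, reversing $\sigma'$ multiplies the weight by at least $e^{2J(1-4\gamma)L_1}$.

Take $5\gamma<q_*^2$. The following statements then hold except with probability $Ce^{-c_1L_1}$, where $c_1>0$ does not depend on $\epsilon$:

- both $R_1$ and $R_2$ are within $5\gamma$ of $q^2\operatorname{sgn}R_2$;
- $\operatorname{sgn}R_2=s$, in the case where all the $s_i$ equal $s$.

The true port law is $e^{\pm C\epsilon L_1}$ times the law just considered, with $C$ absolute. For small $\epsilon$, both statements therefore hold under the true law with probability $1-o(1)$.

Now change the signs $s_i$ from $+1$ to $-1$ one at a time. Each change alters any probability by a factor of at most $e^{4b}$, and $\mathrm P(R_2>0)$ moves from $1-o(1)$ to $o(1)$. Stop when it first becomes at most $1/2$. It is then at least $e^{-4b}/2$, so for small $\gamma$
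$$
\operatorname{cov}(R_1,R_2)\ge q_*^4e^{-4b}-C\gamma-o(1)\ge c_2>0 .
$$

*Step 3: the slope.* The conditional mean of the statistic of a sensitive link, given its terminals, is the $\theta$-derivative of its log weight. It equals a constant plus $\zeta y_iy_i'$, where $\zeta=(\operatorname{artanh}r)'(\tau)\ge B$. All other edges number at most $C_1L_1$, where $C_1$ does not depend on $B$. For large $B$, the statistic $S$ of the whole graph thus satisfies
$$
\operatorname{cov}(R_2,S)\ge(Bc_2-C_1)L_1\ge L_1 .
$$
Hence $\partial_\theta\mathrm E_\theta z_iz_i'=\operatorname{cov}(z_iz_i',S)\ge L_1$ at $\tau$ for some $i$.

Attach pendant edges at these two ports. This gives a link with $O(L_1)$ vertices and $r'(\tau)\ge t^2L_1-2$. Its second derivative satisfies $|r''|\le2\operatorname{var}_\theta S\le CL_1^2$ for all $\theta$. Take $L_1=\lfloor c_3L\rfloor$ with $c_3$ small. Then $r'\ge t^2L_1/2$ throughout $W$. ∎

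## Appendix D. Proof of Proposition 3

### D.1 Encoding the states

Encode each state by a unique bit string whose first bit indicates whether it is on. Take a small circuit of AND and NOT gates that accepts $(\varphi,u)$ exactly when $u$ encodes a state for $\varphi$. Introduce a spin $\sigma_i$ for each wire and a reference spin $\sigma_0$. The bit on wire $i$ is $v_i=(1+\sigma_0\sigma_i)/2$. We use the following standard penalties (Boros and Hammer, 2002):

- $v_1v_2-2(v_1+v_2)v_3+3v_3$ for a gate $v_3=v_1\wedge v_2$;
- $(1+\sigma_1\sigma_2)/2$ for a NOT gate;
- $(1\mp\sigma_0\sigma_i)/2$ to fix each bit of $\varphi$, and to fix the output at one.

Each penalty is a nonnegative integer that vanishes exactly when its constraint holds. Give each penalty its own copies of its spins, including $\sigma_0$. Join the copies of each spin in a path using the penalties $(1-\sigma\sigma')/2$.

Expanding the total penalty gives a signed multigraph $H_\varphi$ of bounded degree, on $V=\lambda^{O(1)}$ vertices, with
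$$
S_{H_\varphi}(\sigma)=s_0-4\times(\text{total penalty}).
$$
The list $\varphi$ affects only edge signs and does not affect $s_0$. The configurations attaining $s_0$ form one pair $\pm\sigma(\varphi,u)$ for each state $u$, and a small circuit computes $\sigma(\varphi,u)$.

Mark one copy of the reference spin and one copy of the spin for the first bit of $u$. Let $\chi(\sigma)$ be their product. It equals $1$ in on states and $-1$ in the off state. Put $k=\lambda V$.

### D.2 Proof of part 1

Replace each vertex of $H_\varphi$ by a hub from Lemma 2 with $T=Ck$ ports. Replace each edge by $k$ edges of the same sign. Join the marked hubs by the link of Lemma 3, and reserve $2\lambda+1$ unused ports in each hub.

The part outside the link has at most $\lambda^{\kappa-1}$ vertices, for an integer $\kappa$ that does not depend on the link. With $L=\lambda^\kappa$, the whole graph has $O(L)$ vertices.

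The total error of the hubs is negligible. Put $\rho=q^2r$. By (3), the phases have ideal weight proportional to
$$
\exp\{kJS_{H_\varphi}(\sigma)\}\{1+\rho\chi(\sigma)\},
$$
with a factor not depending on $\varphi$. Configurations with positive penalty have total relative weight $O(2^Ve^{-4kJ})$, which is negligible.

Let $\Omega_\varphi(u)$ be the set on which the majority signs of the reserved ports form $\pm\sigma(\varphi,u)$. By Hoeffding's inequality, these majorities equal the phases except with negligible ideal probability. Each state has probability bounded away from zero. This proves (B1), with
$$
\omega=\frac{1+\rho}{1-\rho}\in[e^{-2b},e^{2b}].
$$
Since $(q^2)'$ is the covariance of $y_1y_2$ with the statistic of one hub, it is $O(\lambda^{\kappa-1})$. Hence $\rho'=q^2r'+(q^2)'r\ge cL$ on $W$, and $\omega'\ge\rho'/2$ there.

For (B2), it suffices to simulate the ideal law given $\sigma=\pm\sigma(\varphi,u)$, with a fair random sign. Realize each conditional draw in Section C.2 as a function of its conditioning variables and an independent uniform variable, and fix all these uniform variables.

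The ports of a hub now depend only on its phase, the phases of its neighbors, and the signs of the incident edges of $H_\varphi$. The same is then true of its interior. Because $H_\varphi$ has bounded degree, every spin is a function of a bounded number of bits. It is computed by a table of bounded size. These tables, together with the circuit for $\sigma(\varphi,u)$, form the required random small circuit. The tables need only exist; they need not be efficiently constructible. ∎

### D.3 Proof of part 2

Let $h=\log^2\lambda$ and $T=Ck$. There is a graph on $T$ vertices with maximum degree $O(h)$ and $|\partial U|\ge h|U|$ for $|U|\le T/2$. Indeed, an Erdős–Rényi graph with edge probability $8h/T$ has these properties with high probability, by Chernoff's inequality and a union bound.

Replace each vertex of $H_\varphi$ by a positive copy of this graph, and each edge by $k$ edges of the same sign. Join the marked copies by one further positive edge. Arrange that each vertex has at most one edge leaving its copy.

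Condition on the spins outside one copy. A configuration of that copy with minority set $U$ has at most $e^{-2a(h-1)|U|}$ times the weight of the constant configuration with the majority sign. Summing over $U$ and over copies shows that all copies are constant except with negligible probability.

When the copies are constant with values $\sigma$, the statistic is a constant plus $kS_{H_\varphi}(\sigma)+\chi(\sigma)$. Configurations with positive penalty again have negligible total weight. Let $\Omega_\varphi(u)$ consist of the two configurations given by $\pm\sigma(\varphi,u)$. Then (B1) holds with $\omega=e^{2\theta}$, and (B2) and the claim about $S$ are immediate. ∎

## Appendix E. Proof of Theorem 1

Assume first that $a>\theta_c$. Divide $[a,b]$ into $L=\lambda^\kappa$ equal windows $W_j$. For each window take $m$ copies of the block in Proposition 3(1), with odds $\omega_j$, where $m$ is a constant chosen below. Let the $w_i$ be independent fair bits, and let $G_0$ consist of $L^2$ disjoint positive edges. Then $G$ has at most $CmL^2$ edges.

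Define $Q$ as in Section 4.2. The sequence is undetectable by Proposition 2. Let $N_j$ be the sum of the $w_i$ over the blocks of window $j$. By (1), $\pi_w$ depends on $w$ only through the factor $\prod_j(1+\omega_j)^{-N_j}$.

*Step 1: the posterior has the scale of a window.* Call a density *$j$-regular* if it is at most $L/\beta$ everywhere and gives $W_j$ mass at least $\beta$. Let $j(\theta)$ be the index of the window containing $\theta$.

Since $\operatorname{var}_\theta S=\partial_\theta\mathrm E_\theta S$, we have $\int_a^b\operatorname{var}_\theta S\,d\theta\le2|E(G)|$. For every $G$, the Cauchy–Schwarz inequality then gives
$$
\mathrm E\sup_\theta\pi_G(\theta\mid X)=\sum_x\sup_\theta p(\theta)f_G(x\mid\theta)
\le C\Big\{1+\int_a^b\mathrm E_\theta|S-\mathrm E_\theta S|\,d\theta\Big\}\le C\sqrt m\,L .
$$

The edges of $G_0$ supply $L^2$ independent signs with mean $\tanh\theta$. By Hoeffding's inequality they yield an estimator $\tilde\theta$ such that, for all $\theta\in[0,b]$,
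$$
\mathrm P(|\tilde\theta-\theta|>R/L\mid\theta)\le2e^{-cR^2}.\tag{5}
$$
For $R\ge1$, at most $CR$ windows come within $R/L$ of $\tilde\theta$. Given $(G,X)$, the parameter has law $\pi_G(\cdot\mid X)$. So the probability that it falls in one of these windows having posterior mass below $2\beta$ is at most $2CR\beta$.

Markov's inequality, (1) and Proposition 2(2) now give
$$
\mathrm P^\circ\{\pi_w(\cdot\mid S)\text{ is not }j(\theta)\text{-regular}\}\le C\beta\sqrt m+CR\beta+2e^{-cR^2}+o(1).\tag{6}
$$

*Step 2: changing $N_j$ moves a regular posterior.* Let $\pi=\pi_w(\cdot\mid S)$ be $j$-regular, and let $\pi'$ be obtained by changing only $N_j$. Then $\pi'=g\pi$, where $g\propto(1+\omega_j)^l$ and $1\le|l|\le m$. The bounds on $\omega_j$ imply that $g$ is monotone on $W_j$, with $|g'|\ge c_mL$ there for some $c_m>0$.

The part of $W_j$ on which $|g-1|\le c_m\beta^2/4$ has length at most $\beta^2/(2L)$, and hence $\pi$-mass at most $\beta/2$. The rest of $W_j$ consists of at most two intervals, on each of which $g-1$ has constant sign. One of them has $\pi$-mass at least $\beta/4$. Therefore
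$$
d(\pi,\pi')\ge c_m\beta^3/16=:5\delta.\tag{7}
$$

*Step 3: $N_j$ cannot be guessed.* Work under $\mathrm P^\circ$. Let $\hat Q$ be any distribution computed from $(G,X)$ and independent randomness, efficiently or not. Condition on $\theta$, $G$, $X$, $\hat Q$ and the $w_i$ outside window $j=j(\theta)$.

By (2), the remaining $w_i$ are independent. They equal one when $F_i=1$, and are Bernoulli with mean $1/\{2+\omega_j(\theta)\}$ when $F_i=0$. If $m_0$ of these blocks have $F_i=0$, every value of $N_j$ thus has conditional probability at most $C(1+m_0)^{-1/2}$. Up to negligible error, $m_0$ stochastically dominates a Binomial$(m,1/2)$ variable, because $w_i=0$ forces $F_i=0$.

By (7), at most one value of $N_j$ makes $\pi_w$ both $j$-regular and within $2\delta$ of $\hat Q$. Together with (6), this gives
$$
\mathrm P^\circ\{d(\hat Q,\pi_w)\le2\delta\}\le Cm^{-1/2}+C\beta\sqrt m+CR\beta+2e^{-cR^2}+o(1).\tag{8}
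$$
Choose $m$ and $R$ large and then $\beta$ small, so that the right side is at most $\varepsilon+o(1)$.

*Step 4: return to the true law.* The distribution $Q$ is computed from $(S,F)$ and independent randomness. Hence (8) applies to it. Proposition 2(2) and (1) transfer the bound to $\mathrm P$, which proves the claim for $Q$.

Now take an efficient sampler with output law $\tilde Q$. Let $\hat Q$ be the empirical distribution of $\lambda$ independent outputs, so that $d(\hat Q,\tilde Q)\to0$ in probability. The densities $\pi_w(\cdot\mid s)$ are $O(n^2)$. A small circuit depending on $w$ can therefore store their distribution functions on a grid and evaluate $d(\hat Q,\pi_w)$ to within $o(1)$. Let it accept when the result is at most $3\delta/2$. Proposition 2(1) gives
$$
\mathrm P\{d(\tilde Q,\pi_G)<\delta\}\le\mathrm P^\circ\{d(\hat Q,\pi_w)\le2\delta\}+o(1)\le\varepsilon+o(1).
$$

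*Step 5: priors with $a\le\theta_c$.* Choose $a'\in(\theta_c,b)$ with $\mathrm P(\theta_c<\theta<a')\le\varepsilon/2$. Apply the construction, with $\varepsilon/2$, to the prior conditioned on $[a',b]$. Use its $Q$ when $\theta\ge a'$, and put $Q=\pi_G(\cdot\mid X)$ otherwise.

By (5) and Markov's inequality, the following hold with probability $1-o(1)$: $|\theta-a'|>2L^{-1/2}$, $|\tilde\theta-\theta|\le L^{-1/2}$, and the posterior mass outside $\tilde\theta\pm L^{-1/2}$ is at most $e^{-cL}$. On this event, if $\theta\ge a'$, the posteriors for the two priors are negligibly close in total variation. Undetectability and both lower bounds carry over. ∎

## Appendix F. Proof of Theorem 2

Take $\lambda^4$ blocks from Proposition 3(2), with $G_0$ empty. Let all blocks have the same count $w=\lfloor e^Y\rfloor$, where $Y$ is uniform on $[2\log\lambda,3\log\lambda]$. Define $Q$ as in Section 4.2. The sequence is undetectable by Proposition 2.

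Up to negligible error, $S$ is a function of $F$, and given $(\theta,w)$ the $F_i$ are independent with $\mathrm P(F_i=0)=1/(1+we^{2\theta})$.

*Part 1.* The expected number of off blocks is at least $c\lambda$. Since $w$ is a function of $G$, inverting the observed fraction gives an estimator based on $(G,X)$ with error $O_P(\lambda^{-1/2})$. A posterior draw has the same joint law with $(G,X)$ as $\theta$ has, so it is within $O_P(\lambda^{-1/2})$ of $\theta$. Choose $\alpha>0$ with $n^{-\alpha}\ge\lambda^{-1/4}$.

*Part 2.* Replacing $w$ by $e^Y$ changes $\mathrm P(F_i=0)$, which has order $1/w$, by $O(w^{-2})$. The Kullback–Leibler divergence between the two laws of $F$ is therefore $O(\lambda^4w^{-3})=O(\lambda^{-2})$. After the replacement, the law of $F$ depends only on $Y+2\theta$. For every $\theta$, the law of $Y+2\theta$ is within $2b/\log\lambda$ of that of $Y$ in total variation.

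Thus $(S,F)$, and with it $Q$, is independent of $\theta$ up to $o(1)$ in total variation. With $I_\theta=[\theta-n^{-\alpha},\theta+n^{-\alpha}]$, it follows that $\mathrm E\,Q(I_\theta)\le Cn^{-\alpha}+o(1)\to0$. Part 1 then gives $d(Q,\pi_G)\to1$ in probability.

*Part 3.* Under $\mathrm P^\circ$, the conditional law of $\theta$ given $(G,X)$ depends only on $(S,F)$. By the preceding argument and Proposition 2(2), the whole pair $(G,X)$ is asymptotically independent of $\theta$ under $\mathrm P^\circ$.

Let $\hat\theta$ be the output of an efficient algorithm. We may project it onto $[a,b]$, since this cannot increase its error. Under $\mathrm P^\circ$,
$$
\mathrm P^\circ(\hat\theta\in I_\theta)\to0,\qquad \mathrm E^\circ(\hat\theta-\theta)^2\ge\operatorname{var}_p(\theta)-o(1).
$$
For fixed $\theta$ and $t$, a small circuit decides whether $|\hat\theta-\theta|\le t$. By Proposition 2(1), the distribution functions of $|\hat\theta-\theta|$ under $\mathrm P$ and $\mathrm P^\circ$ are uniformly close. Both conclusions therefore hold under $\mathrm P$. The first, together with part 1, proves the claim about samplers. ∎

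## References

Atchadé, Y. F., Lartillot, N., and Robert, C. (2013). Bayesian computation for statistical models with intractable normalizing constants. *Brazilian Journal of Probability and Statistics*, 27:416–436.

Bezáková, I., Blanca, A., Chen, Z., Štefankovič, D., and Vigoda, E. (2020). Lower bounds for testing graphical models: Colorings and antiferromagnetic Ising models. *Journal of Machine Learning Research*, 21.

Bhatnagar, N., Bogdanov, A., and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. In *APPROX–RANDOM*.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227.

Boros, E. and Hammer, P. L. (2002). Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225.

Bresler, G., Gamarnik, D., and Shah, D. (2014). Hardness of parameter estimation in graphical models. In *Advances in Neural Information Processing Systems*. arXiv:1409.3836.

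Cai, J.-Y., Galanis, A., Goldberg, L. A., Guo, H., Jerrum, M., Štefankovič, D., and Vigoda, E. (2016). #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *Journal of Computer and System Sciences*, 82:690–711. arXiv:1311.4451.

Chatterjee, S. (2007). Estimation in spin glasses: A first step. *Annals of Statistics*, 35:1931–1946.

Dagan, Y., Daskalakis, C., Dikkala, N., and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. In *STOC*. arXiv:2004.09370.

Galanis, A., Štefankovič, D., and Vigoda, E. (2016). Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combinatorics, Probability and Computing*, 25:500–559.

Goldwasser, S. and Micali, S. (1984). Probabilistic encryption. *Journal of Computer and System Sciences*, 28:270–299.

Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. In *ICML*.

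Haran, M., Kang, B., and Park, J. (2026). Algorithms for models with intractable normalizing functions. arXiv:2603.17460.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561.

Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. In *FOCS*.

Jerrum, M. and Sinclair, A. (1993). Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 22:1087–1116.

Kang, B., Hughes, J., and Haran, M. (2021). Measuring sample quality in algorithms for intractable normalizing function problems. arXiv:2109.05121.

Kelly, D. G. and Sherman, S. (1968). General Griffiths' inequalities on correlations in Ising ferromagnets. *Journal of Mathematical Physics*, 9:466–484.

Liang, F. (2010). A double Metropolis–Hastings sampler for spatial models with intractable normalizing constants. *Journal of Statistical Computation and Simulation*, 80:1007–1022.

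Liang, F., Jin, I. H., Song, Q., and Liu, J. S. (2016). An adaptive exchange algorithm for sampling from distributions with intractable normalizing constants. *Journal of the American Statistical Association*, 111:377–393.

Møller, J., Pettitt, A. N., Reeves, R., and Berthelsen, K. K. (2006). An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika*, 93:451–458.

Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9:2370–2390.

Murray, I., Ghahramani, Z., and MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. In *UAI*.

Park, J. and Haran, M. (2020). A function emulation approach for doubly intractable distributions. *Journal of Computational and Graphical Statistics*, 29:66–77.

Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

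Sly, A. (2010). Computational transition at the uniqueness threshold. In *FOCS*.

Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. *Annals of Probability*, 42:2383–2416.

Stockmeyer, L. (1985). On approximation algorithms for #P. *SIAM Journal on Computing*, 14:849–861.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93.

Yao, A. C. (1977). Probabilistic computations: Toward a unified measure of complexity. In *FOCS*.

Zhang, J., Liang, H., and Bai, F. (2011). Approximating partition functions of the two-state spin system. *Information Processing Letters*, 111:702–710. arXiv:0911.5486.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*.
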